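\documentclass[10pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}

\title{Dimension-free policy gradients through stiff contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under Gaussian control noise, stochastic and deterministic policy gradients agree in expectation but fail in different ways. The variance of the first grows with the dimension $n$ of the noise, and the variance of the second grows with the stiffness $L$ of the simulator. We show that both failures can be avoided at once. If the return lies in $[0,1]$ and its gradient with respect to the noise has mean norm at most $\Gamma$, then $O(\Gamma^2\epsilon^{-3}\ln^5(2L/\epsilon))$ rollouts estimate the expected gradient to accuracy $\epsilon$, in any dimension. Unlike the variance, $\Gamma$ stays bounded when a steep transition turns into a jump. The estimator uses only values and gradients of the return, with no description of the contacts. We also prove that every estimator needs order $\min(\Gamma^2/\epsilon^2, n/\ln n)$ rollouts, so at fixed accuracy the complexity is determined up to logarithms. Estimators that draw their noise in advance, including all mixtures of the two classic ones, need order $\min(n,L)$ rollouts even when $\Gamma=1$.
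\end{abstract}

\section{Introduction}

A policy gradient can be estimated from the values of the return \cite{williams1992,sutton1999} or from its derivatives \cite{silver2014,xu2022}. Todorov \cite{todorov2025} showed that the stochastic and deterministic formulations give the same gradient in MDPs with Gaussian control noise and quadratic control cost, and left it to experiment to decide which is better to sample. Suh et al.\ \cite{suh2022} explained why neither is satisfactory for systems with contact. Values carry little information about a high-dimensional gradient. Derivatives carry much more, but under stiff contact their mean comes from thin layers that a typical batch of rollouts never visits. A common response is to mix the two estimators \cite{parmas2018,suh2022,onoda2026}. Is it necessary to pay either for the dimension or for the stiffness?

We prove that it is necessary for all such mixtures, and unnecessary in general. We construct an estimator whose number of rollouts is independent of the dimension and polylogarithmic in the stiffness. It is governed by the \emph{first} moment of the pathwise gradient, even though a first moment alone gives no rate of convergence for ordinary Monte Carlo. The estimator is the exact derivative of a nonlinear average of exponentially many correlated rollouts, designed so that almost none of them has to be simulated. We then prove lower bounds which show that the dependence on the first moment is optimal, and that a logarithm of the stiffness cannot be removed. A factor of $1/\epsilon$ remains between our upper and lower bounds.

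\section{Background: Two estimators of the same gradient}

We use the Quadratic-Gaussian MDPs of \cite{todorov2025} over a finite horizon $T$. A deterministic simulator $f$ and a policy mean $\mu$ with parameters $\theta\in R^{n_\theta}$ generate the states:
\begin{equation}\label{dyn}
x_{t+1}=f\big(x_t,\ \mu(x_t,\theta)+\Sigma^{1/2}\xi_t\big),\qquad x_0\sim p_0,\quad \xi_t\sim\mathcal N(0,I_{n_u})
\end{equation}
Since the step cost $\ell$ is quadratic in the control, evaluating it at the mean control only shifts the performance by a constant \cite{todorov2025}. So we take the return to be $\mathcal R=\sum_{t<T}\gamma^t\ell(x_t,\mu(x_t,\theta))$ and the performance to be $J(\theta)=\E[\mathcal R]$. We assume that the return is bounded and scale it to $[0,1]$. Under the usual conditions for differentiating under the integral, which we assume, the policy gradient is:
\begin{equation}\label{PG}
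\nabla_\theta J=\E[\Lambda]+\E\Big[\mathcal R\sum\nolimits_{t<T}W_t\xi_t\Big],\qquad W_t\equiv\nabla_\theta\mu(x_t,\theta)\,\Sigma^{-1/2}
\end{equation}
Here $\Lambda$ is the derivative of $\mathcal R$ in $\theta$ with the states held fixed. It involves no derivative of the simulator.

The difficulty is in the second term. Pick $t$ uniformly, freeze $x_0$ and all noise except $\xi_t$, and let $C(\xi)$ be the return as a function of $\xi_t=\xi$. This also freezes $W\equiv TW_t$, and (\ref{PG}) becomes:
\begin{equation}\label{target}
\nabla_\theta J=\E[\Lambda]+\E[W g(C)],\qquad g(C)\equiv\underbrace{\E_\xi[\xi\,C(\xi)]}_{\textrm{(S)}}=\underbrace{\E_\xi[\nabla C(\xi)]}_{\textrm{(D)}},\qquad \xi\sim\mathcal N(0,I_n)
\end{equation}
The equality of (S) and (D) is Stein's lemma, and the two integrands correspond to $K_S$ and $K_D$ in \cite{todorov2025}. Here $n=n_u$. Section 3.3 gives a second exact reduction to (\ref{target}), which treats the whole trajectory at once and has $n=n_\theta$.

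Our task is to estimate $g(C)$. A \emph{rollout} evaluates $C$ and $\nabla C$ at a point of our choice. A \emph{round} is a batch of rollouts whose points are chosen before any of them is evaluated. Write $\clip(y)=\min(1,\max(0,y))$. The basic example of stiffness is the ramp:
\begin{equation}\label{ramp}
C(\xi)=\clip\big(\tfrac12+L(e^T\xi-b)\big),\qquad \|e\|=1,\quad 0\le b\le1
\end{equation}
For large $L$ the variance of (S) is of order $n$, and that of (D) is of order $L$. Yet $\E\|\nabla C\|\le(2\pi)^{-1/2}$ for all $n$ and $L$. We want an estimator whose cost is controlled by this last quantity.

For $0\le r\le1$, an \emph{$r$-pair} consists of $\xi=X+r\zeta$ and $\xi'=X+r\zeta'$, where $X\sim\mathcal N(0,(1-r^2)I)$ and $\zeta,\zeta'\sim\mathcal N(0,I)$ are independent. Let $1\le\Gamma\le L$. We call a locally Lipschitz function $C:R^n\to[0,1]$ \emph{$(\Gamma,L)$-regular} if, for all $r$ and all $r$-pairs:
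\begin{equation}\label{reg}
\E\|\nabla C(\xi)\|\le\Gamma,\qquad \E\|\nabla C(\xi)\|^4\le L^4,\qquad \E\|\nabla C(\xi)-\nabla C(\xi')\|\le L^2r
\end{equation}
The function $C$ may be random and independent of the pair, as in (\ref{target}). The expectations then include $C$. We refer to $L$ as the stiffness. Only its logarithm will matter, so it may even be exponential in the horizon.

\subsection{Background notes}

Two standard facts are used repeatedly. First, let $F$ be bounded and locally Lipschitz with integrable gradient, and let $\zeta\sim\mathcal N(0,I)$. Stein's lemma and Bessel's inequality give:
\begin{equation}\label{stein}
\E[\nabla F(\zeta)]=\E[\zeta F(\zeta)],\qquad \big\|\E[\zeta F(\zeta)]\big\|^2\le\operatorname{Var}F(\zeta)
\end{equation}
Both remain true when $F$ depends on further randomness independent of $\zeta$.

The second is the rotation argument of Maurey and Pisier \cite{pisier1986}; see also \cite{ledoux1994}. Let $\xi,z$ be independent standard normal vectors and put $\xi_\phi=\xi\cos\phi+z\sin\phi$. The velocity $d\xi_\phi/d\phi$ is standard normal and independent of $\xi_\phi$. Thus any locally Lipschitz $F$ satisfies $\E|dF(\xi_\phi)/d\phi|=\sqrt{2/\pi}\,\E\|\nabla F\|$. An $r$-pair is obtained by rotating through the angle $\arccos(1-r^2)\le\pi r/2$, and so:
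\begin{equation}\label{rot}
\E|F(\xi)-F(\xi')|\le2r\,\E\|\nabla F(\xi)\|
\end{equation}
Applying this to steeper and steeper ramps shows that a fixed hyperplane separates an $r$-pair with probability at most $r$.

The same computation explains the meaning of $\Gamma$. The expected total variation of $C$ around the full circle $\xi_\phi$ is $\sqrt{8\pi}\,\E\|\nabla C\|$. So $\E\|\nabla C\|$ is at most one fifth of the expected number of monotone pieces of the return along a random circle, however steep these pieces are. For example, let $C$ depend on $\xi$ directly and through $m$ switches, and be 1-Lipschitz in each of these arguments. Let each switch be a monotone $[0,1]$-valued Lipschitz function of a polynomial of degree $d$. Then $\E\|\nabla C\|\le1+2md/5$, by the counting used in \cite{kane2011}.

The last condition in (\ref{reg}) is mild. By rotation, it holds if $\nabla C$ is locally Lipschitz and the Hessian has mean Frobenius norm at most $L^2/2$. It also allows kinks such as those of (\ref{ramp}).

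\section{A branching estimator for stiff returns}

The construction has three ingredients. The first is a binary tree of correlated rollouts, in which the distance between siblings is halved at each level. We will see that the average of $\nabla C$ over the leaves has small variance once the tree is deep enough to resolve the stiff layers. By then it has far too many leaves to simulate.

The second is a random threshold. Instead of the return we average a soft indicator that the return exceeds the threshold. Almost every leaf then has value $0$ or $1$ and gradient zero, and almost every subtree is constant. It is tempting to probe each subtree at a few random leaves and discard it if they agree.

This does not work as stated. A thin layer of high cost has two faces, with large gradients that nearly cancel. Probing can find one face more often than the other, and the resulting bias need not be small. The third ingredient avoids this by changing the function \emph{before} differentiating it. Each average is passed through a map that is flat near $0$ and $1$. A nearly constant subtree then has gradient exactly zero, and discarding it changes nothing. The result is still an exact derivative, so by Stein's lemma its bias depends only on how much the \emph{values} have changed.

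\subsection{Construction}

Given $1\le\Gamma\le L$ and $0<\epsilon\le1$, set:
\begin{equation}\label{par}
\begin{aligned}
h&=\lceil6\log_2(2L/\epsilon)\rceil, &\qquad r_k&=\frac{\epsilon\,2^{-k}}{64h\Gamma}, &\qquad \eta&=\Gamma r_h\\
\delta&=\frac1{8h}, & \kappa&=\frac1{1-2\delta}, & M&=160h^2
\end{aligned}
\end{equation}
Note that $h\ge6$, $2^h\ge64L^6/\epsilon^6$, and $\kappa^{2h}\le2$.

The nodes of the tree are the binary strings $a$ of length $|a|\le h$. The leaves have length $h$ and are denoted $i,j$. Using independent standard normal vectors $\zeta_a,\zeta_i',\zeta_i''$, define:
\begin{equation}\label{tree}
\begin{aligned}
X_\emptyset&=\sqrt{1-r_0^2}\;\zeta_\emptyset, &\qquad X_{a'}&=X_a+\tfrac{\sqrt3}{2}\,r_{|a|}\,\zeta_{a'}\quad\textrm{for }a'\in\{a0,a1\}\\
\xi_i&=X_i+r_h\zeta_i', & \xi_i'&=X_i+r_h\zeta_i''
\end{aligned}
\end{equation}
Then $X_a\sim\mathcal N(0,(1-r_{|a|}^2)I)$, and $(\xi_i,\xi_i')$ is an $r_h$-pair. If $i\ne j$ have their last common ancestor at depth $k$, then $(\xi_i,\xi_j)$ is an $r_k$-pair.

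Draw one threshold $\tau$ uniformly from $[-1,2]$. The values of the leaves and of the internal nodes are:
\begin{equation}\label{val}
\begin{aligned}
c_i&\equiv\clip\Big(\frac12+\frac{C(\xi_i)-\tau}{s_i}\Big), &\qquad s_i&\equiv\sqrt{\eta^2+\big(C(\xi_i)-C(\xi_i')\big)^2}\\
c_a&\equiv\clip\big(\kappa(y_a-\delta)\big), & y_a&\equiv\tfrac12(c_{a0}+c_{a1})
\end{aligned}
\end{equation}
The second point $\xi_i'$ adapts the width $s_i$ of the soft indicator to the local slope. Backpropagation through (\ref{val}) gives:
\begin{equation}\label{grad}
\begin{aligned}
G_i&\equiv\frac{\mathbf 1[0<c_i<1]}{s_i}\Big(\nabla C(\xi_i)-\big(c_i-\tfrac12\big)\frac{C(\xi_i)-C(\xi_i')}{s_i}\big(\nabla C(\xi_i)-\nabla C(\xi_i')\big)\Big)\\
G_a&\equiv\kappa\,\mathbf 1[\delta<y_a<1-\delta]\;\tfrac12(G_{a0}+G_{a1})
\end{aligned}
\end{equation}
With $\tau$ and the increments below $a$ held fixed, $c_a$ is a locally Lipschitz function of $X_a$, and its gradient is $G_a$ almost everywhere. The kinks of $\clip$ do no harm, because the gradient of a locally Lipschitz function vanishes almost everywhere on each of its level sets.

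The tree is never built in full. Its random vectors are drawn when first needed and then stored. To \emph{visit} a node:
\begin{enumerate}
\item If it is a leaf, make its two rollouts and return its value and gradient.
\item Otherwise choose $M$ leaves below it, uniformly and independently, and compute their values. If all are $0$, or all are $1$, return that value and gradient zero.
\item Otherwise visit both children, and combine what they return using (\ref{val}, \ref{grad}).
\end{enumerate}
The estimator is $\hat g\equiv3\tilde G$, where $\tilde G$ is the gradient returned by visiting the root. All visits at the same depth can share one round.

\subsection{Bias, variance and cost}

\begin{theorem}\label{main}
Let $C$ be $(\Gamma,L)$-regular on $R^n$, let $0<\epsilon\le1$, and let $h=\lceil6\log_2(2L/\epsilon)\rceil$. The estimator $\hat g$ uses at most $h+1$ rounds and satisfies:
\begin{equation}
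\E\big\|\E[\hat g\,|\,C]-g(C)\big\|\le\epsilon,\qquad \E\|\hat g\|^2=O\big(h^2\Gamma^2/\epsilon\big),\qquad \E[\textrm{number of rollouts}]=O(h^3)
\end{equation}
The implied constants are absolute. In particular they do not depend on $n$.
\end{theorem}

\noindent\textbf{Proof.} We first analyze the gradient $G_\emptyset$ of the full tree, and then compare it with $\tilde G$.

\medskip\noindent\emph{Step 1: Nearby leaves rarely disagree.} By (\ref{rot}), $\E s_i\le\eta+2\Gamma r_h=3\Gamma r_h$. Let $i,j$ be leaves, possibly equal, in the subtree of a node at depth $k$. If $c_i>0$ and $c_j<1$, then $C(\xi_j)-s_j/2<\tau<C(\xi_i)+s_i/2$. Since $\tau$ has density $1/3$, (\ref{rot}) gives:
\begin{equation}\label{pair}
\E[c_i(1-c_j)]\le\Prob(c_i>0,\ c_j<1)\le\tfrac13(2\Gamma r_k+3\Gamma r_h)\le2\Gamma r_k
\end{equation}
Let $\bar c_a$ be the plain average of the leaf values in the subtree of $a$. From (\ref{val}) we have $c_a\le\kappa y_a$ and $1-c_a\le\kappa(1-y_a)$. Induction from the leaves and $\kappa^h\le2$ then give:
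\begin{equation}\label{mult}
c_a\le2\bar c_a,\qquad 1-c_a\le2(1-\bar c_a)
\end{equation}
At internal nodes the same bounds hold with $y_a$ in place of $c_a$.

\medskip\noindent\emph{Step 2: The second moment at a leaf.} Let $V_k\equiv\E\|G_a\|^2$ for $|a|=k$. Fix a leaf, drop its index, and write $r=r_h$. From (\ref{grad}):
\begin{equation}\label{leafbound}
\|G\|\le\frac{\mathbf 1[0<c<1]}{s}\Big(\tfrac32\|\nabla C(\xi)\|+\tfrac12\|\nabla C(\xi')\|\Big)
\end{equation}
The square of the bracket is at most $3\|\nabla C(\xi)\|^2+\|\nabla C(\xi')\|^2$. The indicator has mean at most $s/3$ over $\tau$. By symmetry between $\xi$ and $\xi'$, we get $V_h\le\frac43\E[\|\nabla C(\xi)\|^2/s]$.

To bound this we linearize $C$. Let $p=\E[\nabla C(\xi)\,|\,C,X]$. By Jensen's inequality and (\ref{reg}), $\E\|\nabla C(\xi)-p\|\le L^2r$. Define the remainder $\Delta$ by:
\begin{equation}
C(\xi)-C(\xi')=r\,p^T(\zeta'-\zeta'')+\Delta
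\end{equation}
Given $C$ and $X$, apply (\ref{rot}) to $F(\zeta)=C(X+r\zeta)-r\,p^T\zeta$ and the $1$-pair $(\zeta',\zeta'')$. This gives $\E|\Delta|\le2L^2r^2$. Let $\mathcal A$ be the event that $\|\nabla C(\xi)-p\|\le\Gamma$ and $|\Delta|\le\eta$. By Markov's inequality it fails with probability at most $3L^2r$. Using $s\ge\Gamma r$, the Cauchy--Schwarz inequality and $3L^6r\le1$:
\begin{equation}\label{bad}
\E\big[\mathbf 1_{\mathcal A^c}\|\nabla C(\xi)\|^2/s\big]\le\frac{L^2\sqrt{3L^2r}}{\Gamma r}\le\frac\Gamma r
\end{equation}
Let $s_0=\sqrt{\eta^2+(r\,p^T(\zeta'-\zeta''))^2}$ and $A=\|p\|$. On $\mathcal A$ we have $s_0\le s+|\Delta|\le2s$, and therefore:
\begin{equation}\label{good}
\|\nabla C(\xi)\|^2/s\le(2A^2+2\Gamma^2)/s\le4A^2/s_0+2\Gamma/r
\end{equation}
Given $C$ and $X$, we have $s_0\ge r\sqrt{1+A^2Z^2}$ with $Z$ a standard normal scalar. Splitting at $|Z|=1$:
\begin{equation}
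\E_Z\frac{A^2}{\sqrt{1+A^2Z^2}}\le A+\int_0^1\frac{A^2\,dz}{\sqrt{1+A^2z^2}}\le A\big(1+\ln(1+2A)\big)\le A\big(1+\ln(3L^2)\big)+\frac{A^2}{L^2}
\end{equation}
Since $\E A\le\Gamma$ and $\E A^2\le L^2$, it follows that $\E[A^2/s_0]\le(2+\ln(3L^2))\,\Gamma/r\le h\Gamma/r$. Combining this with (\ref{bad}, \ref{good}):
\begin{equation}\label{leaf}
r_hV_h\le\tfrac43(4h+3)\Gamma\le6h\Gamma
\end{equation}

\medskip\noindent\emph{Step 3: The second moment at the root.} Let $|a|=k<h$, and let $\E_a$ denote expectation given $C,\tau,X_a$. Under $\E_a$ the subtrees of $a0$ and $a1$ are independent and identically distributed. Dropping the indicator in (\ref{grad}) and expanding the square:
\begin{equation}\label{rec}
V_k\le\frac{\kappa^2}{2}\Big(V_{k+1}+\E\big\|\E_a G_{a0}\big\|^2\Big)
\end{equation}
The gradient of $c_{a0}$ with respect to $\zeta_{a0}$ is $\frac{\sqrt3}{2}r_kG_{a0}$. So (\ref{stein}), the bound $0\le c_{a0}\le1$ and (\ref{mult}) give:
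\begin{equation}
\tfrac34r_k^2\,\|\E_aG_{a0}\|^2\le\E_a[c_{a0}]\,\big(1-\E_a[c_{a0}]\big)=\E_a[c_{a0}(1-c_{a1})]\le4\,\E_a[\bar c_{a0}(1-\bar c_{a1})]
\end{equation}
This is where the equivalence of (S) and (D) does the work: we compute with (D), and bound its conditional mean with (S). By (\ref{pair}) the right side has mean at most $8\Gamma r_k$. Multiplying (\ref{rec}) by $r_k=2r_{k+1}$ yields $r_kV_k\le\kappa^2(r_{k+1}V_{k+1}+6\Gamma)$. Iterating from (\ref{leaf}) and using $\kappa^{2h}\le2$:
\begin{equation}\label{var}
\E\|G_\emptyset\|^2=V_0\le24h\Gamma/r_0=1536\,h^2\Gamma^2/\epsilon
\end{equation}

\medskip\noindent\emph{Step 4: The bias.} Since $s_i\le2$, the interval of thresholds on which $0<c_i<1$ lies inside $[-1,2]$. So the mean of $c_i$ over $\tau$ is exactly $(C(\xi_i)+1)/3$. Stein's lemma in $\zeta_\emptyset$, applied once to $C(\xi_i)$ and once to $c_\emptyset$, gives:
\begin{equation}\label{bias1}
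\E[3G_\emptyset\,|\,C]-g(C)=\frac{3}{\sqrt{1-r_0^2}}\;\E\big[\zeta_\emptyset\,(c_\emptyset-\bar c_\emptyset)\,\big|\,C\big]
\end{equation}
By (\ref{mult}), $|c_\emptyset-\bar c_\emptyset|\le\min(\bar c_\emptyset,1-\bar c_\emptyset)$. This is at most $1/2$, and also at most $2\bar c_\emptyset(1-\bar c_\emptyset)$. So by (\ref{pair}) its mean is at most $4\Gamma r_0$. For a unit vector $e$ depending only on $C$, the scalar $Z=e^T\zeta_\emptyset$ is standard normal, and:
\begin{equation}
\E\big|Z\,(c_\emptyset-\bar c_\emptyset)\big|\le h\cdot4\Gamma r_0+\tfrac12\E\big[|Z|\,\mathbf 1[|Z|>h]\big]\le\epsilon/16+2^{-h-1}
\end{equation}
Take $e$ along the vector (\ref{bias1}). The prefactor there is at most $4$, so:
\begin{equation}\label{bias}
\E\big\|\E[3G_\emptyset\,|\,C]-g(C)\big\|\le\epsilon/4+2\cdot2^{-h}
\end{equation}

\medskip\noindent\emph{Step 5: Probing almost never changes the answer.} Condition on $C$, $\tau$ and the full tree, and imagine that probes are drawn for every internal node. Say that the probes at $a$ \emph{err} if they are all $0$ while $y_a>\delta$, or all $1$ while $y_a<1-\delta$. If no probes err, induction from the leaves shows that every visit returns exactly $(c_a,G_a)$.

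If $y_a>\delta$, then $\bar c_a>\delta/2$ by (\ref{mult}), so more than a fraction $\delta/2$ of the leaves below $a$ are nonzero. All probes miss them with probability at most $\exp(-M\delta/2)=\exp(-10h)\le2^{-14h}$. The other case is symmetric. Thus the conditional probability of any error is at most $2^{1-13h}$.

By (\ref{leafbound}) and $\kappa^h\le2$, both $\|\tilde G\|$ and $\|G_\emptyset\|$ are at most $4Y/\eta$. Here $Y$ is the average over all leaves of $\frac34\|\nabla C(\xi_i)\|+\frac14\|\nabla C(\xi_i')\|$, which does not depend on the probes. We have $\E Y^2\le L^2$ and $4L/\eta=256hL2^h/\epsilon\le2^{5h}$. Therefore:
\begin{equation}
\E\|\tilde G-G_\emptyset\|^2\le4\cdot2^{10h}\cdot2^{1-13h}\le2^{-2h}
\end{equation}
Together with (\ref{var}) this bounds the second moment of $\hat g$. Together with (\ref{bias}) it bounds the bias by $\epsilon/4+5\cdot2^{-h}\le\epsilon$.

\medskip\noindent\emph{Step 6: The cost.} Call an internal node \emph{mixed} unless its leaves are all $0$ or all $1$. Only mixed nodes have their children visited. If $a$ is mixed, its subtree contains either a leaf with $0<c_i<1$, or a node whose two children have leftmost leaves with values $0$ and $1$ in some order. For $|a|=k$, a union bound with (\ref{pair}) gives:
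\begin{equation}
\Prob(a\textrm{ is mixed})\le\sum\nolimits_{l=k}^{h}2^{l-k}\cdot4\Gamma r_l\le5h\Gamma r_k
\end{equation}
There are $2^k$ nodes at depth $k$, so the expected number of mixed nodes is at most $5h^2\Gamma r_0\le h$. The expected number of visits is then at most $1+2h$, and each visit makes at most $2M=320h^2$ rollouts. $\square$

\begin{corollary}\label{est}
For every fixed $(\Gamma,L)$-regular $C$ and every $0<\epsilon\le1$, the vector $g(C)$ can be estimated to Euclidean error $\epsilon$, with probability at least $2/3$, using at most $O\big(\Gamma^2\epsilon^{-3}\ln^5(2L/\epsilon)\big)$ rollouts in $O(\ln(2L/\epsilon))$ rounds.
\end{corollary}

\noindent\textbf{Proof.} Apply Theorem \ref{main} with $\epsilon/4$, and average $O(h^2\Gamma^2/\epsilon^3)$ independent copies run in parallel, so that the mean squared error is at most $\epsilon^2/8$. Abort if the number of rollouts would exceed six times the bound on its mean. By Markov's inequality the failure probability is at most $1/8+1/6<1/3$. $\square$

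\medskip
This extends to rigid contact through its soft approximations. If $C_\infty$ is a discontinuous return, define $g(C_\infty)$ by (S). Bessel's inequality gives $\|g(C_\infty)-g(C)\|^2\le\E(C_\infty-C)^2$. Suppose the soft models have bounded $\Gamma$ and approach $C_\infty$ in mean square at any polynomial rate in $1/L$. Then $L$ can be taken polynomial in $1/\epsilon$, and the rigid gradient costs $O(\Gamma^2\epsilon^{-3})$ rollouts up to logarithms.

\subsection{Learning algorithms}

The reduction in Section 2 perturbs one time step at a time. We cannot simply replace $\xi_t$ with the entire noise sequence, because under feedback the matrices $W_t$ depend on that sequence. The following change of variables removes this obstacle. It uses the standard device of completing a martingale to a Gaussian vector, which is here the vector $\zeta$.

\begin{lemma}\label{whole}
Suppose that $\sum_{t<T}W_tW_t^T\preceq\frac12B^2I$ on every trajectory, and let $A_t=W_t/B$. Let $\zeta\in R^{n_\theta}$ and $z_t\in R^{n_u}$ be independent standard normal vectors. Starting from $m_0=0$ and $P_0=I$, drive the dynamics (\ref{dyn}) with:
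\begin{equation}
\begin{aligned}
\xi_t&=A_t^TP_t^{-1}(\zeta-m_t)+(I-A_t^TP_t^{-1}A_t)^{1/2}z_t\\
m_{t+1}&=m_t+A_t\xi_t,\qquad P_{t+1}=P_t-A_tA_t^T
\end{aligned}
\end{equation}
Then the trajectory has its original distribution. If $C(\zeta)$ is its return with $x_0$ and all $z_t$ frozen, then $\nabla_\theta J=\E[\Lambda]+B\,\E[\zeta\,C(\zeta)]$. This is (\ref{target}) with $n=n_\theta$ and $W=BI$.
\end{lemma}

\noindent\textbf{Proof.} Every $P_t$ is at least $I/2$. Taking Schur complements, $P_{t+1}\succ0$ implies $I-A_t^TP_t^{-1}A_t\succ0$, so the recursion is well defined. We claim that $\zeta\sim\mathcal N(m_t,P_t)$ given $x_0,\xi_0,\dots,\xi_{t-1}$. This is true at $t=0$. If it is true at $t$, then under the same conditioning $(\zeta,\xi_t)$ is jointly Gaussian, with $\xi_t\sim\mathcal N(0,I)$ and $\operatorname{Cov}(\zeta,\xi_t)=A_t$. Conditioning further on $\xi_t$ gives the claim at $t+1$. In particular the $\xi_t$ are independent standard normal vectors, independent of $x_0$. The return is a function of $x_0$ and the $\xi_t$, so $B\,\E[\zeta\mathcal R]=B\,\E[m_T\mathcal R]=\E[\mathcal R\sum_tW_t\xi_t]$. Now use (\ref{PG}). $\square$

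\begin{corollary}\label{sgd}
Suppose that (\ref{target}) holds at every $\theta$, by either reduction, with $\|W\|\le B$, $\E\|\Lambda\|^2\le B^2$ and $(\Gamma,L)$-regular $C$. Then $\Lambda+W\hat g$ estimates $\nabla_\theta J$ with bias at most $B\epsilon$ and second moment at most $V=O(B^2h^2\Gamma^2/\epsilon)$. If $\nabla_\theta J$ is also $\beta$-Lipschitz, gradient descent with this estimator finds $\hat\theta$ with $\E\|\nabla_\theta J(\hat\theta)\|^2\le3B^2\epsilon^2$ using $O\big((1+\beta/B^2)\,h^5\Gamma^2/\epsilon^5\big)$ rollouts in expectation.
\end{corollary}

\noindent\textbf{Proof.} The bias and second moment follow from Theorem \ref{main} by conditioning on $(W,C)$. With step size $\alpha=B^2\epsilon^2/(\beta V)$, smoothness gives:
\begin{equation}
\E J(\theta_{k+1})\le\E J(\theta_k)-\tfrac\alpha2\,\E\|\nabla_\theta J(\theta_k)\|^2+\tfrac\alpha2B^2\epsilon^2+\tfrac12\beta\alpha^2V
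\end{equation}
Sum this over $\lceil2/(\alpha B^2\epsilon^2)\rceil$ steps, use $0\le J\le1$, and let $\hat\theta$ be a uniformly chosen iterate. Each step costs $O(h^3)$ rollouts in expectation. $\square$

\section{General limits on gradient estimation}

We now ask what any algorithm can achieve. The algorithm may be randomized, may place its rollouts anywhere, and may process them with unlimited computation. At a kink the simulator may return the gradient of any adjoining piece. We call the algorithm \emph{$\epsilon$-accurate} on a class of functions if, for each $C$ in the class, its output is within $\epsilon$ of $g(C)$ with probability at least $2/3$.

The hard functions below can be realized by an MDP with a single transition, whose next state is $C(u)$ and whose cost is that state. So observing states and simulator Jacobians does not help. Both proofs draw $C$ at random. We may then fix the random seed of the algorithm so that it still succeeds with probability at least $2/3$.

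We use two geometric facts. If $\|\hat g-g\|\le\rho\|g\|$ with $\rho<1$ and $g\ne0$, the cosine between $\hat g$ and $g$ is at least $\sqrt{1-\rho^2}$. And if $e$ is uniform on the unit sphere of $R^n$, then $\Prob(e^Tw\ge t)\le\exp(-nt^2/2)$ for any fixed $w$ with $\|w\|\le1$ and any $t\ge0$ \cite{ball1997}.

\begin{theorem}\label{rounds}
Let $L\ge2$ and $\epsilon\le1/50$. Suppose an algorithm makes at most $N$ rollouts in at most $k$ rounds, and is $\epsilon$-accurate on the $(1,L)$-regular functions on $R^n$. Then:
\begin{equation}
N\ge n/2-2\qquad\textrm{or}\qquad\min\big(2^N,\ (N+1)^k\big)\ge L/3
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Take the ramp (\ref{ramp}) with $e$ uniform on the sphere and $b$ uniform on $[0,1]$. Its gradient is $Le$ in a layer of width $1/L$ and zero elsewhere. The two faces of the layer separate an $r$-pair with probability at most $2r$, and $2Lr\le L^2r$. So the ramp is $(1,L)$-regular. Also $g(C)=\lambda e$ with $\lambda\ge1/6$, because the normal density exceeds $1/6$ on $[-5/4,5/4]$.

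Consider an ideal run, in which a rollout at $\xi$ is answered with value $\mathbf 1[e^T\xi>b]$ and gradient zero. The real run coincides with it unless the ideal run queries a point with $|e^T\xi-b|\le1/(2L)$. Fix $e$, and count the points that the ideal run can query as $b$ varies. The answers are binary, so there are fewer than $2^N$. Given the earlier answers, a round has at most $N+1$ outcomes as $b$ varies, so there are also at most $N\sum_{l<k}(N+1)^l<(N+1)^k$. Each point falls in the closed layer for a set of $b$ of length at most $1/L$.

The ideal run has at most $2^N$ possible outputs, over all $e$ and $b$. A successful output has cosine at least $0.99$ with $e$, which for a fixed output has probability at most $2^{-n/2}$. Therefore:
\begin{equation}
\tfrac23\le\min\big(2^N,\ (N+1)^k\big)/L+2^{N-n/2}
\end{equation}
One of the two terms is at least $1/3$. $\square$

\medskip
The case $k=1$ covers every estimator that draws its noise in advance, however it weights, clips or combines the results. Higher derivatives would not help, since they all vanish outside the layer.

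For the dependence on $\Gamma$ we need a function whose gradient reveals one hidden direction at a time, while its expected gradient involves all of them. The classic example in optimization is a maximum of linear functions \cite{nemirovski1983}. We use a median instead, because it fluctuates little enough to fit in $[0,1]$ after scaling.

\begin{theorem}\label{moment}
Let $n\ge9$, $\Gamma\ge1$, $\epsilon\le1/50$ and $L\ge(\Gamma/\epsilon)^3$. Suppose an algorithm makes at most $N$ rollouts and is $\epsilon$-accurate on the $(\Gamma,L)$-regular functions on $R^n$. Then:
\begin{equation}
N\ge\min\Big(\frac{\Gamma^2}{512\,\epsilon^2},\ \frac{n}{32\ln n}\Big)
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Let $m$ be the largest odd integer not exceeding $\min(n,\Gamma^2/(64\epsilon^2))$. It is at least $9$, and at least half of this minimum. Draw a uniformly random orthonormal system $e_1,\dots,e_m$, and define:
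\begin{equation}
C(\xi)=\clip\Big(\tfrac12+8\epsilon\sqrt m\;\operatorname{median}\big(e_1^T\xi,\dots,e_m^T\xi\big)\Big),\qquad e=\frac1{\sqrt m}\sum\nolimits_ie_i
\end{equation}
The gradient has norm at most $8\epsilon\sqrt m\le\Gamma$. It is constant on the cells cut out by $\binom m2+2m\le m^2$ hyperplanes. So its mean change over an $r$-pair is at most $2\Gamma m^2r\le L^2r$, and $C$ is $(\Gamma,L)$-regular.

By symmetry $g(C)=8\epsilon q\,e$, where $q$ is the probability that clipping is inactive. A standard normal scalar exceeds $t\in[0,1]$ with probability at most $1/2-t/3$. By Hoeffding's inequality, the median exceeds $3/\sqrt m$ in absolute value with probability at most $2\exp(-2)$. Since $24\epsilon<1/2$, we get $q\ge1/2$ and $\|g(C)\|\ge4\epsilon$. A successful output therefore has cosine at least $0.96$ with $e$.

If $N>m/4$ we are done, so assume $N\le m/4$. Break ties in the median by smallest index. The answer to a rollout is then determined by the query point and the one vector $e_i$ that attains the median. For each of the $m^N$ index sequences $I$, let $\hat g_I$ be the output when the $l$-th rollout is answered as if $e_{I_l}$ attained the median. The true output is one of these.

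Fix $I$ and condition on the vectors it names, which determine $\hat g_I$. Their contribution to $e$ has norm at most $\sqrt{N/m}\le1/2$. The rest of $e$ has norm at most $1$, and its direction is uniform in a subspace of dimension at least $3n/4$. For $\hat g_I$ to succeed, this direction must have cosine at least $0.46$ with it. That has probability at most $\exp(-n/13)$. A union bound gives $m^N\exp(-n/13)\ge2/3$, and so $N\ln n\ge n/13-\ln(3/2)\ge n/32$. $\square$

\subsection{Summary of complexity results}

Fix the accuracy at $\epsilon=1/50$, and let $n\ge9$ and $L\ge(50\Gamma)^3$.
\begin{enumerate}
\item The optimal number $N^*$ of rollouts for $(\Gamma,L)$-regular returns satisfies:
\begin{equation}
\Omega\big(\min(n/\ln n,\ \Gamma^2+\ln L)\big)\ \le\ N^*\ \le\ O\big(\min(n,\ \Gamma^2\ln^5L)\big)
\end{equation}
The upper bound is attained by the better of (S) and the branching estimator.

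\item When $\Gamma=1$, a single round requires $\Omega(\min(n,L))$ rollouts, which is already attained by the better of (S) and (D). With $O(\ln L)$ rounds, $O(\ln^5L)$ rollouts suffice.

\item When $\Gamma=1$ and $n\ge L$, any algorithm whose number of rollouts is polylogarithmic in $L$ needs $\Omega(\ln L/\ln\ln L)$ rounds. So the depth of our tree is nearly optimal.
\end{enumerate}

\section{Discussion}

We showed that stiffness is not a fundamental obstacle to the use of simulator derivatives. Up to logarithms, derivatives help in the worst case exactly when $\Gamma^2$ is smaller than the dimension. The quantity $\Gamma$ measures how much the return goes up and down as the noise varies, and is insensitive to how steeply it does so.

The closest earlier analysis is that of Suh et al.\ \cite{suh2022}, who compared the variances of (S) and (D) and described the apparent bias of (D) near stiff contact. Their estimator, like those of \cite{parmas2018,onoda2026}, combines the two from a common batch of rollouts. Theorem \ref{rounds} shows that no such combination avoids both the dimension and the stiffness in the worst case.

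A different approach computes the contribution of each discontinuity explicitly. It appears in perturbation analysis \cite{gong1987}, variational inference \cite{lee2018} and differentiable rendering \cite{li2018,belhe2025}. These methods use the switching surfaces, or the branch conditions of the program. Our estimator needs neither, and it places no restriction on how the stiff layers are shaped or how close together they lie. Our lower bounds do not apply when such extra information is available.

Several ingredients have precedents. Splitting simulations to reach rare events goes back to \cite{kahn1951}. Giles and Haji-Ali \cite{giles2024} use paths that branch at geometrically shrinking scales to reduce the variance of discontinuous payoffs, and our tree is of this kind. Thresholding a smoothed set to discard its thin parts is used in testing surface area \cite{kothari2014,neeman2014}. What we believe to be new is the recursion (\ref{val}), which keeps an exact derivative while making the tree cheap to evaluate, and the resulting bound in terms of a first moment.

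The results have limits. We require a bounded return, a simulator that can be rerun with chosen noise, and known bounds on $\Gamma$ and $L$. The constants are large, and we make no claim about practical performance. In chaotic systems \cite{metz2021} $\Gamma$ itself can grow exponentially with the horizon, and our bound is then no better than that of (S). Finally, we have not determined the exact dependence on the accuracy. In high dimension it lies between $\Gamma^2/\epsilon^2$ and $\Gamma^2/\epsilon^3$, up to logarithms.

\end{document}
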